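\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newenvironment{proof}{\noindent{\em Proof:}}{\hfill$\Box$\par\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Zbb}{\mathbb Z}
\newcommand{\xb}{\mathbf x}
\newcommand{\yb}{\mathbf y}
\newcommand{\zb}{\mathbf z}
\newcommand{\eps}{\varepsilon}

\title{How weak can an isolated factor be?\\ Limits of Generalized Factor Analysis\\ for stationary ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Factor Analysis recognizes a flocking component from a gap between the eigenvalues $\lambda_q(n)$ and $\lambda_{q+1}(n)$ of the covariance of the first $n$ agents. We show that when the ensemble is weakly stationary in the agent index, a widening gap forces almost linear growth. If $\lambda_{q+1}(n)/\lambda_q(n)\le\eps(n)$, with $\eps$ decreasing to zero, then $\lambda_q(n)\ge c\,n\exp(-\kappa\int_1^n\eps(s)\,ds/s)$ for every $\kappa>1/\gamma$. Here $\gamma\approx0.783$ is the norm of the logarithmic kernel on the zero-mean functions of the unit interval. The bound also holds almost surely for random covariances with a shift-invariant law. We construct purely non-deterministic sequences which show that the constant $1/\gamma$ is optimal for every $q$. It follows that a slowly varying $\eps$ certifies a flock in a stationary ensemble exactly when $\int^\infty\eps(s)\,ds/s<\infty$. We also prove that a stationary factor of strength $n^\alpha$ has a limit superior of the eigenvalue ratio at least $2^{1-\alpha}-1$, and that the best possible bound is $(\gamma+o(1))(1-\alpha)$ as $\alpha\to1$.
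\end{abstract}

\section{Introduction}
Much recent work on large factor models \cite{CPT,Frey,BaiNg,UY} starts from the remark that the leading eigenvalues of a covariance matrix may grow more slowly than its dimension. One then speaks of {\em weak factors}. In addition, the remaining eigenvalues need not stay bounded. What makes a factor visible in this situation is its {\em isolation}, that is, a small ratio between two consecutive eigenvalues.

Bottegal and Picci \cite{BP} proposed {\em Generalized Factor Analysis (GFA)} as a way of splitting a large ensemble of agents into a collective {\em flocking} component and an {\em idiosyncratic} noise. Since their index labels positions in space, they were led to a hypothesis which is unusual in econometrics, namely stationarity with respect to the agent index. For stationary sequences with a bounded spectral density and a finite dimensional remote future, they identify the two components with those of the Wold decomposition. They also point out that sequences with an unbounded spectral density escape this description.

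In this paper we ask how well such a sequence can imitate a flock. Can a stationary ensemble have factors which are both weak and isolated? How fast must the eigenvalue ratio decay before a flock is certain to be present? Both questions are governed by one lower bound, and we find the optimal constant in it.

\subsection{Problem statement and scope of the paper}
Random variables are written in boldface. They are real, with zero mean and finite variance. For a sequence $\yb=\{\yb(k),\,k\ge1\}$, let $H(\yb)$ be the Hilbert space that it spans and let $\Sigma$ be its infinite covariance matrix. As in \cite{BP}, the upper left $n\times n$ blocks $\Sigma_n$ are assumed positive definite. The eigenvalues of a positive semidefinite operator $A$ of finite rank are denoted by $\lambda_1(A)\ge\lambda_2(A)\ge\ldots$, padded with zeros. We set
\[
\lambda_i(n):=\lambda_i(\Sigma_n),\qquad
\rho_q(n):=\frac{\lambda_{q+1}(n)}{\lambda_q(n)}\quad(n\ge q).
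\]
{\em Stationary} always means weakly stationary in $k$. The letters $c,C$ denote positive constants which do not depend on $n$.

A {\em profile} is a positive nonincreasing function $\eps$ on $[1,\infty)$. It is {\em slowly varying} if $\eps(2s)/\eps(s)\to1$ as $s\to\infty$. Our problem is to find how slowly $\lambda_q(n)$ can grow when $\rho_q(n)\le\eps(n)$ for all large $n$. For stationary sequences, and slowly varying profiles which tend to zero and have $\int_1^\infty\eps(s)\,ds/s=\infty$, the answer will be
\begin{equation}\label{law}
n\,\exp\Big(-\frac{1+o(1)}{\gamma}\int_1^n\eps(s)\,\frac{ds}{s}\Big).
\end{equation}
The constant is
\begin{equation}\label{gamma}
\gamma:=\sup_{\varphi}\int_0^1\!\!\int_0^1\log\frac1{|s-t|}\,\varphi(s)\varphi(t)\,ds\,dt,
\end{equation}
where $\varphi$ ranges over the real functions with $\int_0^1\varphi=0$ and $\int_0^1\varphi^2=1$. The kernel is square integrable, so $\gamma$ is finite. A linear $\varphi$ gives $\gamma\ge3/4$. A Ritz computation gives $\gamma\approx0.783$; this numerical value is not used in the proofs.

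All statements concern the true covariance. Estimation from data is not discussed.

\subsection{Examples}
\subsubsection{Uniform sensor arrays}
Equally spaced sensors receiving uncorrelated distant sources produce a stationary sequence. A point source is an atom of the spectral measure, while diffuse radiation has a density, which may be unbounded. Theorem~\ref{th:threshold} says which eigenvalue gaps can only be produced by point sources.

\subsubsection{Agents in a random environment}
If the characteristics of the agents are drawn from a strictly stationary process, then $\Sigma$ is a random matrix. It need not be Toeplitz, but its law is invariant under a shift of both indices. Exchangeable panels \cite{BH} are a special case. Our lower bound applies to almost every realization.

\subsubsection{Textures}
The pixels of a homogeneous texture form a stationary field on a lattice, observed through rectangular windows. The same constant $\gamma$ governs this case in every dimension.

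\subsection{Structure of the paper}
Section~\ref{sec:review} reviews GFA and the closest earlier results. Section~\ref{sec:isolated} introduces a homogeneity condition which covers both stationary sequences and random environments. The lower bound is proved in Section~\ref{sec:bound}. Section~\ref{sec:stat} shows that it is sharp and derives the threshold for the existence of a flock. Lattices are treated in Section~\ref{sec:fields}. The longer proofs are in the Appendix.

\section{A short review of GFA and weak factor models}\label{sec:review}
An {\em averaging sequence} is a sequence of weight vectors $a_n$, with each $a_n^\top\yb$ convergent in mean square, such that $\|a_n\|_2\to0$. The mean square limits of the variables $a_n^\top\yb$ form the {\em aggregation subspace} $\mathcal F(\yb)$ \cite{FL,BP}. A GFA representation is an orthogonal decomposition
\begin{equation}\label{GFA}
\yb=F\xb+\tilde\yb .
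\end{equation}
Here $\xb$ has $q$ orthonormal components, the first $n$ rows $F_n$ of $F$ satisfy $\lambda_q(F_n^\top F_n)\to\infty$, and the covariance $\tilde\Sigma$ of $\tilde\yb$ is bounded on $\ell^2$. Such a representation exists if and only if $\lambda_q(n)\to\infty$ and $\lambda_{q+1}(n)$ is bounded \cite{CR,BP}. In that case $\xb$ spans $\mathcal F(\yb)$.

Deleting a fixed finite set of coordinates from an averaging sequence does not change its limit. Hence $\mathcal F(\yb)$ is contained in the remote future of $\yb$. In particular, a {\em purely non-deterministic} (PND) sequence has $\mathcal F(\yb)=\{0\}$, and no averaging extracts a flock from it. A stationary sequence is PND if its spectral measure has a density with integrable logarithm \cite{Roz}.

Weak factor models allow $\lambda_q(n)$ to be of order $n^\alpha$ with $\alpha<1$ \cite{CPT,Frey,BaiNg,UY}, and the sample version of $\rho_q$ is a standard tool for choosing $q$ \cite{AH}. Two lines of work are closest to ours.

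Barigozzi and Hallin \cite[Section 7]{BH} show that such weak factors are incompatible with exchangeability of the cross-section. Under shift invariance alone the picture is different, since long memory sequences do have eigenvalues of order $n^\alpha$.

For covariances decaying like $|k|^{\alpha-1}$, the rescaled leading eigenvalues are known to converge to those of an integral operator \cite{BV,MNT}, and the first two are separated by a fixed ratio \cite{MNT}. These results compute the gap in a given model. We bound it over all stationary sequences, with no hypothesis on the spectral measure, and find that the long memory models are optimal to first order as $\alpha\to1$. A related effect, in which persistence in time produces spurious sample factors, is studied in \cite{OW}.

\section{Homogeneous ensembles and isolated factors}\label{sec:isolated}
Let $\lambda_i(k,n)$ be the $i$-th eigenvalue of the covariance of the window $\yb(k),\ldots,\yb(k+n-1)$. We shall only need the gap to be visible, uniformly, from a positive fraction of the starting points.

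\begin{definition}\label{def:iso}
Let $\eps$ be a profile. The sequence $\yb$ (or its covariance) is {\bf $(q,\eps)$-isolated} if there are $\tau>0$, an integer $n_0$ and a set $K$ of positive integers, of positive lower density, such that for all $k\in K$ and $n\ge n_0$
\[
\lambda_q(k,n)\ge\tau,\qquad \lambda_{q+1}(k,n)\le\eps(n)\,\lambda_q(k,n).
\]
\end{definition}

A stationary sequence is $(q,\eps)$-isolated exactly when $\rho_q(n)\le\eps(n)$ for all large $n$. The same condition suffices in a random environment.

\begin{proposition}\label{prop:random}
{\em Let $\Sigma=[\sigma(j,k)]$ be a random covariance matrix with the same law as $[\sigma(j+1,k+1)]$, and let $\eps$ be a deterministic profile. If almost surely $\rho_q(n)\le\eps(n)$ for all large $n$, then $\Sigma$ is almost surely $(q,\eps)$-isolated.}
\end{proposition}
\begin{proof}
For $m\ge q$, let $G_m$ be the event that $\lambda_q(n)\ge1/m$ and $\rho_q(n)\le\eps(n)$ for all $n\ge m$. These events increase to an event of probability one. By Birkhoff's theorem, the shifts of $\Sigma$ which belong to $G_m$ have a density equal to the conditional probability of $G_m$ given the invariant $\sigma$-field. Almost surely this tends to one with $m$, so it is positive for some $m$.
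\end{proof}

To compare different windows, we associate with each finite set $W$ of agents the operator on $H(\yb)$
\[
T_W\zb:=\sum_{k\in W}\langle\zb,\yb(k)\rangle\,\yb(k).
\]
It has the same nonzero eigenvalues as the covariance of $\{\yb(k),\,k\in W\}$, and it is additive over disjoint sets. We use throughout the fact that $A\le B$ implies $\lambda_i(A)\le\lambda_i(B)$. The next lemma is an elementary member of the classical family of eigenvalue inequalities for sums \cite{Bhatia}.

\begin{lemma}\label{lem:merge}
{\em If $A,B$ are positive semidefinite of finite rank, then}
\[
\lambda_q(A+B)+\lambda_{q+1}(A+B)\ \ge\ \lambda_q(A)+\lambda_q(B).
\]
\end{lemma}
\begin{proof}
Let $a=\lambda_q(A)$ and $b=\lambda_q(B)$. If $ab=0$ the claim follows by monotonicity. Otherwise $A+B\ge aP+bQ$ for two orthogonal projections $P,Q$ of rank $q$. The operator $aP+bQ$ has the same nonzero eigenvalues as
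\[
\begin{bmatrix}aI_q&\sqrt{ab}\,M\\ \sqrt{ab}\,M^\top&bI_q\end{bmatrix},
\]
where $M$ is the matrix of inner products between orthonormal bases of the two ranges. A singular value decomposition of $M$ splits this matrix into $q$ blocks of size two, each with trace $a+b$. Its $2q$ eigenvalues are therefore symmetric about $(a+b)/2$, and the two middle ones add up to $a+b$.
\end{proof}

\section{A lower bound on factor strength}\label{sec:bound}
By Lemma~\ref{lem:merge}, merging two windows multiplies the smaller of their strengths by at least $2/(1+\eps)$. Iterating gives a bound of the form \eqref{law}, with $\log2\approx0.693$ in place of $\gamma$. To reach $\gamma$ we shall merge many windows at once and use the gap in all the intermediate windows, at every position and of every length. The constant enters through the following lemma.

\begin{lemma}\label{lem:wavelet}
{\em Let $\kappa>1/\gamma$. The following holds for all integers $L$ which are large enough in terms of $\kappa$. Let $d_1,\ldots,d_L$ be vectors of a real Hilbert space, with mean $\bar d$, and let $\theta>0$. Suppose that
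\begin{equation}\label{osc}
\Big\|\sum_j c_jd_j\Big\|^2\le\theta\,m\sum_jc_j^2
\end{equation}
whenever the real numbers $c_j$ have zero sum and are supported on $m$ consecutive indices. Then}
\[
\frac1L\sum_{j=1}^L\|d_j-\bar d\|^2\le\kappa\,\theta\log L .
\]
\end{lemma}
The proof is given in Appendix~\ref{app:wavelet}.

\begin{proposition}\label{prop:L}
{\em For each $\kappa>1/\gamma$ there are an integer $L\ge2$ and a number $\eps_0(\kappa)>0$ with the following property. Let $q\ge1$, $\tau>0$ and $0<\eps\le\eps_0(\kappa)$. Let $A_1,\ldots,A_L$ be positive semidefinite of finite rank, with $\lambda_q(A_j)\ge\tau$. Suppose that for every interval $J\subset\{1,\ldots,L\}$ the sum $A_J=\sum_{j\in J}A_j$ satisfies $\lambda_{q+1}(A_J)\le\eps\lambda_q(A_J)$. Then}
\[
\lambda_q(A_1+\cdots+A_L)\ \ge\ \tau\,L^{1-\kappa\eps}.
\]
\end{proposition}
The proof is given in Appendix~\ref{app:L}. Neither $L$ nor $\eps_0$ depends on $q$, and the first $q$ eigenvalues may have very different sizes. We can now state the main result.

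\begin{theorem}\label{th:main}
{\em Let $\yb$ be $(q,\eps)$-isolated. There is $c>0$ such that, for all large $n$,
\begin{equation}\label{main}
\lambda_q(n)\ \ge\ c\,n\,\exp\Big(-\int_1^nh(s)\,\frac{ds}s\Big)
\end{equation}
in each of the following cases:

(a) $h=\log_2(1+\eps)$;

(b) $h=\kappa\eps$, where $\kappa>1/\gamma$ and $\lim_{s\to\infty}\eps(s)<\eps_0(\kappa)$.

\noindent In particular, if $\eps$ tends to zero, every $\kappa>1/\gamma$ is allowed.}
\end{theorem}
\begin{proof}
In case (a) let $L=2$. In case (b) take $L$ from Proposition~\ref{prop:L}, and increase $n_0$ so that $\eps(n_0)\le\eps_0(\kappa)$.

Keep every $n_0$-th element of $K$. This gives $k_1<k_2<\ldots$ with $k_{i+1}-k_i\ge n_0$ and, by positive lower density, $k_i\le Ci$. Let $T_i$ be the operator of the window $[k_i,k_{i+1})$. A sum of $m$ consecutive $T_i$'s belongs to a window which starts in $K$ and has length at least $mn_0$. Its eigenvalue ratio is therefore at most $\eps(mn_0)$.

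Let $\ell_r$ be the infimum of $\lambda_q$ over all sums of $L^r$ consecutive $T_i$'s, so that $\ell_0\ge\tau$. Split a sum of $L^{r+1}$ terms into $L$ consecutive groups of $L^r$ terms. Every run of groups has ratio at most $\eps(L^rn_0)\le\eps(L^r)$. Lemma~\ref{lem:merge} in case (a), and Proposition~\ref{prop:L} with the number $\eps(L^rn_0)$ in case (b), give
\[
\ell_{r+1}\ge\ell_r\,L^{1-h(L^r)} .
\]
Since $h$ is nonincreasing,
\[
\sum_{r=0}^{R-1}h(L^r)\log L\le h(1)\log L+\int_1^{L^R}h(s)\,\frac{ds}s .
\]
Given a large $n$, choose the largest $R$ with $k_{L^R+1}\le n$. Then $cn\le L^R\le n$ and $\lambda_q(n)\ge\ell_R$, which proves \eqref{main}.
\end{proof}

Iterating an almost superadditive inequality, with errors controlled by an integral of this kind, goes back to de Bruijn and Erd\H os \cite{dBE}.

\begin{corollary}\label{cor:noweak}
{\em Let $\Sigma$ have a shift-invariant law (for instance, let it be Toeplitz), and assume that $\rho_q(n)\to0$ almost surely. Then $\lambda_q(n)\ge n^{1-o(1)}$ almost surely. If also $\lambda_{q+1}(n)=O(n^\beta)$ almost surely for some fixed $\beta<1$, then $\liminf\lambda_q(n)/n>0$ almost surely.}
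\end{corollary}
\begin{proof}
For the first claim, apply Proposition~\ref{prop:random} and Theorem~\ref{th:main}(a) with the constant profiles $1/m$, $m=1,2,\ldots$. Under the additional assumption, the first claim allows the profile $s^{-(1-\beta)/2}$, for which the integral in \eqref{main} is bounded.
\end{proof}

Thus the exclusion of weak factors found in \cite{BH} for exchangeable panels needs only shift invariance, and it survives a polynomial growth of the noise, as long as the factors are isolated.

\section{Stationary sequences: Sharpness and existence of flocks}\label{sec:stat}
We now exhibit stationary ensembles without a flock which attain the constant of Theorem~\ref{th:main}. For $0<\alpha<1$, let $\nu_1(\alpha)\ge\nu_2(\alpha)\ge\ldots$ be the eigenvalues of the kernel $|s-t|^{\alpha-1}$ on $L^2(0,1)$.

\begin{theorem}\label{th:ex}
{\em Let $q\ge1$.

(a) Let $\eps$ be a slowly varying profile which tends to zero and has $\int_1^\infty\eps(s)\,ds/s=\infty$. There is a stationary PND sequence with $\rho_q(n)\sim\eps(n)$ and
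\[
\lambda_q(n)\sim\frac nq\,\exp\Big(-\frac1\gamma\int_1^n\eps(s)\,\frac{ds}s\Big).
\]

(b) Let $0<\alpha<1$. There is a stationary PND sequence with $\lambda_1(n)\sim\lambda_q(n)\sim\nu_1(\alpha)(n/q)^\alpha$ and $\rho_q(n)\to\nu_2(\alpha)/\nu_1(\alpha)$. For $q=1$ it has $\lambda_i(n)/n^\alpha\to\nu_i(\alpha)$ for every $i$. Moreover,}
\[
\nu_2(\alpha)/\nu_1(\alpha)=(\gamma+o(1))(1-\alpha),\qquad\alpha\to1 .
\]
\end{theorem}
The proof is given in Appendix~\ref{app:ex}. The convergence of the rescaled eigenvalues in (b) is the known long memory limit \cite{BV,MNT}.

Applying (a) to the profile $\vartheta\eps$, with $\vartheta<1$ close to one, shows that Theorem~\ref{th:main}(b) is false for every $\kappa<1/\gamma$. This is the precise meaning of \eqref{law}.

\begin{example}
Take $q=1$ and $\eps(s)=1/\log(es)$. We obtain a stationary sequence with
\[
\lambda_1(n)\sim\frac{n}{(\log n)^{1/\gamma}},\qquad\frac{\lambda_1(n)}{\lambda_2(n)}\sim\log n .
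\]
It appears to have a single dominant factor, and yet $\mathcal F(\yb)=\{0\}$. No stationary sequence with this gap can have $\lambda_1(n)=O(n/(\log n)^p)$ with $p>1/\gamma\approx1.277$. \hfill$\Box$
\end{example}

Let $r_q(\alpha)$ be the infimum of $\limsup_n\rho_q(n)$ over all stationary sequences with $\liminf_n\log\lambda_q(n)/\log n\le\alpha$. It measures the best isolation that a factor of strength $n^\alpha$ can sustain.

\begin{corollary}\label{cor:r}
{\em For all $q\ge1$ and $0<\alpha<1$,
\[
2^{1-\alpha}-1\ \le\ r_q(\alpha)\ \le\ \nu_2(\alpha)/\nu_1(\alpha).
\]
As $\alpha\to1$, uniformly in $q$,}
\[
r_q(\alpha)=(\gamma+o(1))(1-\alpha).
\]
\end{corollary}
\begin{proof}
Take a sequence in the class, and let $\rho=\limsup\rho_q(n)$. Apply Theorem~\ref{th:main} with constant profiles decreasing to $\rho$. Case (a) gives $1-\alpha\le\log_2(1+\rho)$. Case (b) gives $\rho\ge\min\{\eps_0(\kappa),(1-\alpha)/\kappa\}$ for every $\kappa>1/\gamma$. The upper bounds come from Theorem~\ref{th:ex}(b).
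\end{proof}

For instance, a stationary factor of strength $\sqrt n$ is followed, for infinitely many $n$, by an eigenvalue which is more than $41$ percent as large.

\subsection{The remaining eigenvalues}
A weak leading eigenvalue constrains every later eigenvalue as well.

\begin{proposition}\label{prop:cascade}
{\em Let $\yb$ be stationary with $\lambda_1(n)=o(n)$. Then, for all $n,k\ge1$,
\begin{equation}\label{cascade}
\lambda_1(n)\le\sum_{j\ge1}2^{-j}\,\lambda_{k+1}(2^jkn).
\end{equation}
If $\lambda_1(n)\le n^{\alpha+o(1)}$ with $0<\alpha<1$, then for every $k\ge1$}
\begin{equation}\label{scree}
\limsup_{n\to\infty}\frac{\lambda_{k+1}(n)}{\lambda_1(n)}\ \ge\ (2^{1-\alpha}-1)\,k^{-\alpha}.
\end{equation}
\end{proposition}
\begin{proof}
Let $s_k(N)=\lambda_1(N)+\cdots+\lambda_k(N)$. Use the leading eigenvectors of the diagonal blocks in Ky Fan's maximum principle \cite{Bhatia}. This gives $s_k(kn)\ge k\lambda_1(n)$ and, for $N\ge k$,
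\[
2s_k(N)\le s_{2k}(2N)\le s_k(2N)+k\lambda_{k+1}(2N).
\]
Iterate from $N=kn$. Since $2^{-j}s_k(2^jN)\to0$, we get \eqref{cascade}.

If \eqref{scree} fails, there are $\delta>0$, $\beta\in(\alpha,1)$ and $n_0$ such that $\delta k^\beta<2^{1-\beta}-1$ and $\lambda_{k+1}(n)\le\delta\lambda_1(n)$ for $n\ge n_0$. The number $M=\sup_{n\ge n_0}\lambda_1(n)/n^\beta$ is positive and finite. By \eqref{cascade}, $M\le M\delta k^\beta/(2^{1-\beta}-1)<M$, a contradiction.
\end{proof}

White noise gives equality in \eqref{cascade}. The order $k^{-\alpha}$ in \eqref{scree} is optimal, by Theorem~\ref{th:ex}(b) and the classical fact that $k^\alpha\nu_k(\alpha)$ has a finite positive limit \cite{Ros}.

\subsection{When a gap certifies a flock}
We can now say how far the boundedness assumption of \cite{BP} may be relaxed in the stationary case.

\begin{theorem}\label{th:threshold}
{\em Let $\eps$ be a profile with $\int_1^\infty\eps(s)\,ds/s<\infty$, and let $\yb$ be stationary with $\rho_q(n)\le\eps(n)$ for all large $n$. Then the spectral measure of $\yb$ on $(-\pi,\pi]$ has exactly $q$ atoms. There is an orthogonal decomposition $\yb=F\xb+\tilde\yb$ in which $\xb$ has $q$ orthonormal components in $\mathcal F(\yb)$, $\lambda_q(F_n^\top F_n)/n$ has a positive limit, and
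\begin{equation}\label{resid}
\lambda_1(\tilde\Sigma_n)\le\sum_{j\ge1}2^{-j}\lambda_{q+1}(2^jqn).
\end{equation}
Conversely, if $\eps$ is slowly varying, tends to zero and has a divergent integral, there is a stationary sequence with $\rho_q(n)\le\eps(n)$ for all large $n$ and $\mathcal F(\yb)=\{0\}$.}
\end{theorem}
\begin{proof}
Write the covariance as $\sigma(k)=\int e^{ik\omega}d\mu(\omega)$. The matrix $\Sigma_n/n$ has the same nonzero eigenvalues as the operator on $L^2(\mu)$ with kernel $n^{-1}\sum_{k=1}^ne^{ik(\omega-\omega')}$. As in Wiener's lemma, this kernel converges in $L^2(\mu\times\mu)$ to the indicator of the diagonal. Hence $\lambda_i(n)/n$ converges to the mass of the $i$-th largest atom of $\mu$, or to zero if there are fewer than $i$ atoms.

Theorem~\ref{th:main}(a) gives $\lambda_q(n)\ge cn$, while $\lambda_{q+1}(n)\le\eps(n)\sigma(0)n=o(n)$. So there are exactly $q$ atoms.

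Let $F\xb$ and $\tilde\yb$ be the parts of the spectral representation of $\yb$ carried by the atoms and by the rest of $\mu$. They are orthogonal and stationary, and the first spans a space of dimension $q$. The limit just found, applied to each part, shows that $\lambda_q(F_n^\top F_n)/n$ has a positive limit and that $\lambda_1(\tilde\Sigma_n)=o(n)$.

The rows of $(F_n^\top F_n)^{-1}F_n^\top$ have squared norm $O(1/n)$. Applied to the first $n$ agents, they return $\xb$ with an error of variance $O(\lambda_1(\tilde\Sigma_n)/n)\to0$. Thus the components of $\xb$ are in $\mathcal F(\yb)$. Inequality \eqref{resid} follows from \eqref{cascade} applied to $\tilde\yb$, since $\tilde\Sigma_N\le\Sigma_N$ (the proof of \eqref{cascade} does not use strict positivity).

For the converse, apply Theorem~\ref{th:ex}(a) to $\eps/2$.
\end{proof}

If $\lambda_{q+1}(n)$ is bounded, \eqref{resid} gives the same bound for $\tilde\Sigma$, and we recover the GFA representation \eqref{GFA}. If $\lambda_{q+1}(n)=O(n^\beta)$ with $\beta<1$, then $\lambda_1(\tilde\Sigma_n)=O(n^\beta)$. On the logarithmic scale, a ratio of at most $(\log n)^{-p}$ certifies a flock when $p>1$ and does not when $p=1$.

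\section{Random fields}\label{sec:fields}
For the time-stationary fields of \cite{BP}, the preceding results apply to the steady state covariance whenever it is homogeneous in the agent index. We now let this index range over $\Zbb^d$.

Let $\yb$ be a weakly stationary field on $\Zbb^d$ with positive definite covariance matrices, and let $\lambda_i(B)$ be the eigenvalues for a rectangular box $B$. Put
\[
\rho:=\limsup\frac{\lambda_{q+1}(B)}{\lambda_q(B)},
\]
where the shortest side of $B$ tends to infinity. Let $r_{q,d}(\alpha)$ be the infimum of $\rho$ over the fields with $\liminf\log\lambda_q(B)/\log|B|\le\alpha$ along cubes.

\begin{proposition}
{\em Corollary~\ref{cor:r} holds for $r_{q,d}(\alpha)$, uniformly in $q$ and $d$.}
\end{proposition}
\begin{proof}
Fix a number $\eps>\rho$ and a box with sufficiently long sides. Stack $L$ translates of it along one axis. Every run of these translates is again a box with long sides. Hence $\lambda_q$ is multiplied by at least $L^{1-h}$, where either $L=2$ and $h=\log_2(1+\eps)$, by Lemma~\ref{lem:merge}, or $h=\kappa\eps$, by Proposition~\ref{prop:L} when $\eps\le\eps_0(\kappa)$. Cycling through the axes, and using monotonicity for the intermediate sizes, gives $\lambda_q(B)\ge c|B|^{1-h}$ for all large cubes. The lower bounds follow as in Corollary~\ref{cor:r}.

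For the upper bound take a product covariance. Along the first axis use the sequence of Theorem~\ref{th:ex}(b) with the given $q$, and along the other axes use the one with $q=1$. The covariance of a box is a Kronecker product, so its eigenvalues are products of one-dimensional eigenvalues. It follows that $\lambda_q(B)$ is of order $|B|^\alpha$ and that $\rho=\nu_2(\alpha)/\nu_1(\alpha)$.
\end{proof}

\section{Conclusions}
In a homogeneous ensemble, the strength and the isolation of a factor cannot be chosen independently. We have bounded the first in terms of the second, and shown that the constant is optimal when the eigenvalue ratio is small. For stationary sequences and slowly varying profiles, this determines which gaps imply a flock. The exact value of $r_q(\alpha)$ for a fixed $\alpha<1$ is left open. In particular, we do not know whether the upper bound in Corollary~\ref{cor:r} is an equality.

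\appendix

\subsection{Proof of Lemma~\ref{lem:wavelet}}\label{app:wavelet}
We may take $\theta=1$. By density, choose $\varphi\in C^1[0,1]$ with $\int\varphi=0$ and $\int\varphi^2=1$ for which the double integral in \eqref{gamma}, say $\gamma_\varphi$, exceeds $1/\kappa$. Extend $\varphi$ by zero. Let $V$ be its total variation on the line, and let $\hat\varphi(\xi)=\int\varphi(s)e^{i\xi s}ds$. Integrate the identity
\[
\int_0^\infty e^{-\delta\xi}(\cos x\xi-1)\frac{d\xi}\xi=\log\delta-\tfrac12\log(\delta^2+x^2)
\]
against $\varphi(s)\varphi(t)$, with $x=s-t$, and let $\delta\downarrow0$. Constants drop out because $\int\varphi=0$, and we get
\begin{equation}\label{energy}
\gamma_\varphi=\int_0^\infty|\hat\varphi(\xi)|^2\,\frac{d\xi}\xi .
\end{equation}

Set $d(u)=d_j$ on $(j-1,j)$, and extend $d$ to an even function of period $2L$, with Fourier coefficients $\hat d_k$. For $a>0$ define
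\begin{align*}
w(a,b)&:=\int_0^1\varphi(s)\,d(b+as)\,ds,\\
E(a)&:=\frac1{2L}\int_0^{2L}\|w(a,b)\|^2\,db .
\end{align*}
By Parseval's identity, $E(a)=\sum_{k\ne0}|\hat\varphi(\pi ka/L)|^2\|\hat d_k\|^2$. Since $|\hat\varphi|$ is even, \eqref{energy} yields the periodic form of Calder\'on's identity \cite{Cal},
\begin{equation}\label{calderon}
\int_0^\infty E(a)\,\frac{da}a=\frac{\gamma_\varphi}L\sum_{j=1}^L\|d_j-\bar d\|^2 .
\end{equation}

To bound $E(a)$, fold the line onto $[0,L]$. This gives $w(a,b)=\sum_jc_jd_j$, where $c_j=\int_{j-1}^jg(u)\,du$ and
\[
g(u)=\frac1a\sum_{\pm}\sum_{k\in\Zbb}\varphi\Big(\frac{\pm u+2Lk-b}a\Big),\qquad0<u<L.
\]
We have $\sum c_j=0$ and $\sum c_j^2\le\int_0^Lg^2$. There are three ranges of $a$.

{\em 1) $a<1$.} Here $w(a,b)=0$ unless $(b,b+a)$ contains an integer, which happens for a fraction $a$ of the values of $b$. In that case $w(a,b)$ is zero or equals $t(d_j-d_{j+1})$ with $|t|\le1$. By \eqref{osc}, $\|w(a,b)\|^2\le4$. Hence $E(a)\le4a$.

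{\em 2) $1\le a\le L$.} The $c_j$ are supported on at most $a+2$ consecutive indices. If $(b,b+a)$ contains no multiple of $L$, the folding is one-to-one on it and $\int g^2=1/a$. Otherwise the folding is at most two-to-one and $\int g^2\le2/a$. The second case occurs for a fraction $a/L$ of the values of $b$. By \eqref{osc},
\[
E(a)\le(1+2/a)(1+a/L).
\]

{\em 3) $a>L$.} For all $x$ and all $p>0$, the sum $\sum_k\varphi(x+kp)$ differs from $p^{-1}\int\varphi=0$ by at most $V$. Thus $|g|\le2V/a$, and \eqref{osc} with $m=L$ gives $E(a)\le4V^2L^2/a^2$.

The three ranges contribute at most $4$, $\log L+4$ and $2V^2$ to the integral in \eqref{calderon}. Therefore
\[
\frac1L\sum_{j=1}^L\|d_j-\bar d\|^2\le\frac{\log L+8+2V^2}{\gamma_\varphi}.
\]
Since $\gamma_\varphi>1/\kappa$, the right side is at most $\kappa\log L$ for large $L$. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:L}}\label{app:L}
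Fix $\kappa_1\in(1/\gamma,\kappa)$, and fix $L\ge2$ for which Lemma~\ref{lem:wavelet} holds with $\kappa_1$. Choose $\eps_0\in(0,1/L)$ so small that
\begin{equation}\label{eps0}
\kappa_1(1+\eps_0L^2)^2\le\kappa\,(1-\eps_0L)^2 .
\end{equation}
By scaling we take $\tau=1$. Let $A=A_1+\cdots+A_L$. If $\lambda_q(A)\ge L$ there is nothing to prove. We therefore assume $\lambda_q(A)<L$, so that $\lambda_{q+1}(A)\le\eps L$.

{\em Step 1: reduction to projections.} Let $J$ be an interval of $m$ indices. Add the other $L-m$ operators to $A_J$ one at a time. Every partial sum has $(q+1)$-th eigenvalue at most $\eps L$, so Lemma~\ref{lem:merge} gives
\[
L>\lambda_q(A)\ge\lambda_q(A_J)+(L-m)(1-\eps L).
\]
Hence $\lambda_q(A_J)\le m+\eps L^2$.

Choose orthogonal projections $P_j\le A_j$ of rank $q$. Put $S_J=\sum_{j\in J}P_j$ and $S=P_1+\cdots+P_L$. Since $S_J\le A_J$, the gap hypothesis gives
\begin{equation}\label{SJ}
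\lambda_{q+1}(S_J)\le m\eps',\qquad\eps':=\eps(1+\eps L^2).
\end{equation}

{\em Step 2: the loss of strength as a variance.} Write $\lambda_q(S)=L-D$. Since $\lambda_{q+1}(S)\le\eps L$, repeated use of Lemma~\ref{lem:merge} gives $0\le D\le\eps L^2$. Let $z$ be a unit vector with $Sz=(L-D)z$, and set $d_j=z-P_jz$. Then
\[
\sum_j\|d_j\|^2=L-\langle Sz,z\rangle=D,\qquad\sum_jd_j=Dz .
\]
With $x:=D/L\le\eps L$, this yields
\begin{equation}\label{var}
\frac1L\sum_j\|d_j-\bar d\|^2=x(1-x).
\end{equation}

{\em Step 3: verification of \eqref{osc}.} Let the $c_j$ be supported on an interval $J$ of $m$ indices, with $\sum c_j=0$ and $\sum c_j^2=1$. Because the sum is zero, the vector $w=\sum c_jd_j$ also equals $-\sum c_jP_jz$. Let $Q$ be the projection on $q$ leading eigenvectors of $S_J$. For a unit vector $v$ with $Qv=0$, the second expression for $w$ gives
\[
\langle w,v\rangle^2\le\sum_{j\in J}\|P_jv\|^2=\langle S_Jv,v\rangle\le m\eps' .
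\]
Thus $\|(I-Q)w\|^2\le m\eps'$.

For $j\in J$, the projections $P_j$ and $Q$ have the same finite rank, so $\|Q(I-P_j)\|=\|(I-Q)P_j\|$. Indeed, both squares equal $1-s^2$, where $s$ is the least singular value of the matrix of inner products between orthonormal bases of the two ranges. As $P_j\le S_J$, \eqref{SJ} gives
\[
\|Q(I-P_j)\|^2=\|(I-Q)P_j(I-Q)\|\le m\eps' .
\]
Since $d_j=(I-P_j)d_j$, the first expression for $w$ now gives
\[
\|Qw\|\le\sqrt{m\eps'}\,\sum_j|c_j|\,\|d_j\|\le\sqrt{m\eps'D}.
\]
Hence $\|w\|^2\le m\eps'(1+D)$, and \eqref{osc} holds with $\theta=\eps(1+\eps L^2)^2$.

{\em Step 4: conclusion.} By \eqref{var}, Lemma~\ref{lem:wavelet} and \eqref{eps0},
\begin{align*}
-\log(1-x)\le\frac{x(1-x)}{(1-x)^2}
&\le\frac{\kappa_1\eps(1+\eps L^2)^2}{(1-\eps L)^2}\,\log L\\
&\le\kappa\eps\log L .
\end{align*}
Therefore $\lambda_q(A)\ge\lambda_q(S)=L(1-x)\ge L^{1-\kappa\eps}$. \hfill$\Box$

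\subsection{Proof of Theorem~\ref{th:ex}}\label{app:ex}
We first take $q=1$. Let $h=\eps/\gamma$ in case (a), and let $h$ be the constant $1-\alpha$ in case (b). Define
\[
\sigma(k):=\exp\Big(-\int_1^{1+|k|}h(u)\,\frac{du}u\Big).
\]
As a function of a real variable $k\ge0$, $\sigma$ tends to zero. It is strictly convex, because $h(1+k)\sigma(k)/(1+k)$, which equals $-\sigma'(k)$ almost everywhere, is strictly decreasing. As is classical for convex sequences \cite[Chapter V]{Zyg}, summing twice gives
\[
\sigma(k)=\sum_{m\ge0}b_m\,(m+1-|k|)_+,
\]
where $b_m=\sigma(m)-2\sigma(m+1)+\sigma(m+2)>0$. Each term is the covariance of a finite moving sum of white noise, and the term $m=0$ is white. Hence $\sigma$ is a covariance whose spectral measure has a density bounded away from zero. The corresponding sequence is PND, and all its matrices $\Sigma_n$ are positive definite.

The matrix $\Sigma_n/(n\sigma(n))$ has the same nonzero eigenvalues as the operator on $L^2(0,1)$ with kernel
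\begin{align*}
K_n(s,t)&=\frac{\sigma(\lceil ns\rceil-\lceil nt\rceil)}{\sigma(n)}\\
&=\exp\int_{x_n}^1h\big((n+1)v\big)\,\frac{dv}v ,
\end{align*}
where $x_n=(1+|\lceil ns\rceil-\lceil nt\rceil|)/(n+1)$. Note that $|s-t|/2\le x_n\le1$, that $x_n\ge1/(n+1)$, and that $x_n\to|s-t|$ uniformly.

Let $\Lambda$ be the operator with kernel $-\log|s-t|$, and let $\Pi$ be the projection on the constants, whose kernel is $1$. Suppose that compact self-adjoint operators satisfy $K=\Pi+\delta(\Lambda+o(1))$ in norm as $\delta\downarrow0$. We claim that their two largest eigenvalues satisfy
\begin{equation}\label{pert}
\lambda_1(K)\to1,\qquad\lambda_2(K)=(\gamma+o(1))\,\delta .
\end{equation}
The first limit is clear. The upper bound on $\lambda_2$ follows from the minimax principle, applied to the zero-mean functions. For the lower bound, compress $K$ to the span of $1$ and a function $\varphi$ attaining \eqref{gamma}, which exists since $\Lambda$ is compact. The resulting matrix has diagonal entries $1+O(\delta)$ and $(\gamma+o(1))\delta$, and off-diagonal entries $O(\delta)$. Its smaller eigenvalue is $(\gamma+o(1))\delta$.

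{\em Case (a).} Put $\delta_n=h(n+1)$. By slow variation, $h((n+1)v)/\delta_n\to1$ for each $v\in(0,1]$. Potter's bound \cite[Theorem 1.5.6]{BGT} shows that this quotient is at most $Cv^{-1/8}$ for $1/(n+1)\le v\le1$. Consequently, for $s\ne t$,
\[
\frac{\log K_n}{\delta_n}\to\log\frac1{|s-t|},\qquad
0\le\frac{\log K_n}{\delta_n}\le\frac C{|s-t|^{1/8}} .
\]
Since $h$ is bounded and eventually below $1/8$, we also have $K_n\le C|s-t|^{-1/8}$. The inequalities $\log K_n\le K_n-1\le K_n\log K_n$ now show that $(K_n-1)/\delta_n$ converges to $-\log|s-t|$ off the diagonal and is dominated by $C|s-t|^{-1/4}$. This function is square integrable, so $K_n=\Pi+\delta_n(\Lambda+o(1))$ in Hilbert--Schmidt norm. By \eqref{pert}, $\lambda_1(n)\sim n\sigma(n)$ and $\rho_1(n)\sim\gamma\delta_n\sim\eps(n)$, as required.

{\em Case (b).} Here $K_n=x_n^{\alpha-1}$. It converges to $|s-t|^{\alpha-1}$ uniformly away from the diagonal, and it is at most $2|s-t|^{\alpha-1}$. Thus
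\[
\sup_s\int_0^1\big|K_n(s,t)-|s-t|^{\alpha-1}\big|\,dt\to0 .
\]
By Schur's test the operators converge in norm, so $\lambda_i(n)/n^\alpha\to\nu_i(\alpha)$ for every $i$.

Next let $\delta=1-\alpha\le1/4$. The kernel $(|s-t|^{-\delta}-1)/\delta$ is dominated by the square integrable function $-|s-t|^{-1/4}\log|s-t|$, and it tends to $-\log|s-t|$ as $\delta\to0$. Hence \eqref{pert} gives the stated asymptotics of $\nu_2(\alpha)/\nu_1(\alpha)$.

{\em General $q$.} Interleave $q$ uncorrelated copies of the sequence just constructed. The new covariance at lag $k$ is $\sigma(k/q)$ if $q$ divides $k$, and zero otherwise. The sequence is therefore stationary. Its spectral density is the old one evaluated at $q\omega$, so it is PND.

After a permutation, its $n\times n$ covariance is a direct sum of $q$ of the old matrices, of sizes $\lfloor n/q\rfloor$ or $\lceil n/q\rceil$. Denoting the old eigenvalues by $\lambda_i^\circ$, we have
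\begin{align*}
\lambda_1^\circ(\lfloor n/q\rfloor)&\le\lambda_q(n)\le\lambda_1(n)\le\lambda_1^\circ(\lceil n/q\rceil),\\
\lambda_2^\circ(\lfloor n/q\rfloor)&\le\lambda_{q+1}(n)\le\lambda_2^\circ(\lceil n/q\rceil).
\end{align*}
This proves (b). It also proves (a), since in that case $\eps(n/q)\sim\eps(n)$ and $\sigma(n/q)\sim\sigma(n)$. \hfill$\Box$

\end{document}
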